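# How much it is worth to know when an $\mathcal X$-armed bandit changes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise stationary $\mathcal X$-armed bandit the reward function changes abruptly at unknown times. We ask how much regret is caused by these times being unknown, as opposed to the changes themselves. We show that, for sufficiently separated changes, any strategy that is told of each change can be imitated by one that is not. The imitated strategy is arbitrary and may carry knowledge between stationary periods. Its regret is matched on every period, with leading constant $1+o(1)$, up to an additive term.

Consider Matérn rewards of smoothness $\alpha$ on $[0,1]^d$, with $K$ periods of length at least $m$ in $T$ rounds and jumps of $\mathcal L_2$-norm at least $\Delta$. We prove that, up to logarithmic factors, the worst-case excess regret is
$$
\sqrt{KT}\,\Delta^{-\frac{d}{\alpha+d}}+\frac{T}{m\Delta^2}
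$$
whenever this quantity is below the minimax rate. Consequently, up to logarithmic factors, ignorance of the change-points is asymptotically free if and only if $m\Delta^2\gg (T/K)^{\alpha/(2\alpha+d)}$.

## 1 Introduction

In an $\mathcal X$-armed bandit an agent repeatedly picks a point of a large set and observes a noisy value of an unknown reward function there. The stationary problem is well understood under metric and kernel assumptions [5, 17, 19, 20]. Abrupt changes were first studied for finitely many arms [1, 7, 10].

Avanesov [2] carried the abruptly changing model over to a continuum of arms and measured changes in $\mathcal L_2$. His bound for GP-UCB with a change detector has the same order as the bound for GP-UCB restarted at the true change-points. He concluded that detection is asymptotically free, and noted that the jumps may shrink at some polynomial rate.

Later work concentrated on worst-case rates [11, 12, 18, 21]. These rates do not show what it costs not to know the change-points. The lower bound of [6] puts the changes on a fixed grid, so it also binds an agent who knows them. The upper bounds are multiples of a worst-case rate, while an informed agent may do much better on the instance at hand. It may exploit a benign reward function, or transfer knowledge between periods as lifelong bandit algorithms do [9, 15]. Here we compare directly with such an agent.

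Formally, let $(\mathcal X,\mu)$ be a standard Borel probability space. An *environment*, fixed in advance, consists of change-points $0=\tau_0<\tau_1<\dots<\tau_K=T$ and bounded measurable functions $f_1,\dots,f_K$ on $\mathcal X$. *Period* $i$ is the set of rounds $(\tau_{i-1},\tau_i]$, and its length is $T_i$. In a round $t$ of period $i$ the agent plays $X_t$ and receives
$$
y_t=f_i(X_t)+\varepsilon_t ,
$$
where the $\varepsilon_t$ are i.i.d. and centered. Put $f_i^*=\sup f_i$ and $\delta_t=f_i^*-f_i(X_t)$. The regret on period $i$, the total regret and the size of the $i$-th jump are
$$
R^{(i)}=\sum_{\tau_{i-1}<t\le\tau_i}\delta_t,\qquad R_T=\sum_iR^{(i)},\qquad \Delta_i=\|f_{i+1}-f_i\|_{\mathcal L_2(\mu)} .
$$
A strategy is *informed* if it receives a signal whenever a period ends, and *uninformed* otherwise. Our contributions are the following.

- We turn any informed strategy into an uninformed one with nearly the same regret on each period (Theorem 3.1). No optimism, robustness or regret guarantee is required of the informed strategy.
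- Without any smoothness, the additive overhead is $\tilde O(\Delta^{-2}\sum_i\sqrt{T_i})$, where $\Delta=\min_i\Delta_i$. It does not depend on the dimension (Corollary 3.1).
- For Matérn rewards we determine the optimal overhead, up to logarithms, jointly in the horizon and the number, spacing and size of the changes (Theorem 3.2). The lower bound holds for every uninformed strategy.
- We obtain the threshold above which detection is free. For periods not much longer than average it is reached without knowing the number, size or spacing of the changes (Corollary 3.2).

Section 2 describes the strategy. Section 3 states the results and compares them with earlier ones. Section 4 lists open questions, and the proofs are in the appendices. The notation $\tilde O$ hides powers of $\log T$.

## 2 The proposed strategy

Fix an integer $L\ge\max\{20,\,1+\log_2T\}$ of order $\log T$, and put $\omega=4\sqrt L$.

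### 2.1 Background: informed and reference strategies

A *transcript* is a finite list of action–reward pairs and markers. An informed strategy $\mathsf A$ maps each transcript measurably to a distribution on $\mathcal X$, from which its next action is drawn. When $\mathsf A$ runs on its own, a marker is appended after the last round of each period.

**Definition 2.1.** Consider the expected regret of $\mathsf A$ on period $i$ when the first $i$ periods have reward functions $f_1,\dots,f_i$ and lengths $T_1',\dots,T'_{i-1},T_i$. Let $r_i$ be its maximum over the integers $T_j'\in[(1-8/L)T_j,\,T_j]$. Put $R^{\mathsf A}=\sum_ir_i$.

If $\mathsf A$ restarts at every marker, then $R^{\mathsf A}$ is exactly its expected regret. If $\mathsf A$ has memory, the definition allows it to have seen a fraction $O(1/\log T)$ less of each earlier period.

We also use a stationary *reference strategy* $\mathsf B$, which may be much cruder than $\mathsf A$.

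**Assumption 2.1.** There are known $\kappa\ge1$ and $p\in[1/2,1]$ such that, for all $i$ and all $t\le T$, the expected regret of $\mathsf B$ in $t$ rounds on $f_i$ is at most $\kappa t^p$.

For mean rewards in $[0,1]$, every strategy satisfies this with $\kappa=p=1$. We write
$$
\gamma=2-1/p\in[0,1].
$$

### 2.2 Change-point detection procedure

The detector of [2] draws a new uniform point for every probe. We return to the same random points repeatedly.

For each level $l=0,\dots,L-1$, draw $2^l$ independent *sentinels* $Z_{l,0},\dots,Z_{l,2^l-1}$ from $\mu$. The *tour* is the infinite sequence whose entry number $qL+l$ is $Z_{l,\,q\bmod 2^l}$. A sentinel of level $l$ therefore occurs exactly once in any $L2^l$ consecutive entries. Sentinels are identified by their indices. A *probe* is a round in which an entry of the tour is played.

> **Algorithm 1 (TEST).** The input is a chronological record of probes. Return True if there are a sentinel and an integer $k\ge1$ such that the sentinel has at least $k$ rewards in the record, and the averages of its first $k$ and last $k$ rewards differ by more than $2\omega/\sqrt k$. Otherwise return False.

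Low levels notice a small change on a large set, and high levels notice a large change on a small set. This allocation is a noisy version of Levin's work investment strategy [16], which is used for $L_p$-testing in [3].

A jump of size $\Delta$ is found with $\tilde O(\Delta^{-2})$ probes, whatever its shape (Lemma C.2). With uniform sampling, the classical testing rate for the Matérn class corresponds to $\Delta^{-2-d/(2\alpha+d)}$ samples [14].

### 2.3 SHADOW algorithm

The algorithm takes a number $\eta\in(0,1/L]$ and a nonincreasing function $\beta:\mathbb N\to(0,1/L]$ such that $u\beta(u)$ is nondecreasing. It works in *epochs*, each of which ends with an *alarm*. As in [2], the rate of exploration depends on the age $u$ of the current epoch. For $k=0,\dots,L-1$ put
$$
\rho_k=\kappa2^{kp},\qquad h_k=\rho_k2^{-k},\qquad \lambda_k(u)=\min\Big\{\frac{\beta(u)}{h_k},\frac1{L^2}\Big\}\,\mathbf 1\{\rho_k\le u\beta(u)\}.
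$$

The design addresses three difficulties.

First, the rounds between a change and its detection corrupt the transcript of $\mathsf A$, so each alarm deletes the most recent part of it. If the cut depended on the rewards of $\mathsf A$, the remaining data would be biased. Alarms are therefore raised only by *routine probes*, which are made at rate $\beta(u)$ whatever else happens.

Second, $\mathsf A$ may play arbitrarily badly before the alarm. We therefore make *extra probes* at a rate proportional to the current regret. They can raise a *warning*, which suspends $\mathsf A$ until the alarm.

Third, regret is not observed. To estimate it we run short copies of $\mathsf B$, called *scouts*, which maintain a lower estimate $V$ of the maximal reward. The use of fresh copies on all time scales comes from Wei and Luo [21]. There they trigger restarts, while here they set the probing rate.

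Let the current epoch have begun after round $a$, and let $V_v$ be the value of $V$ at the start of round $v$. For $a\le s<t$, let $\nu(s,t)$ be the number of extra probes strictly between $s$ and $t$, and put
$$
\hat R(s,t)=\sum_{s<v<t}(V_v-y_v)-\omega\sqrt{t-s}.
$$
A probe is *due* in round $t$ if
$$
\nu(s,t)+1\le\eta\,\hat R(s,t)\quad\text{for some } s\in[a,t). \tag{2.1}
$$

> **Algorithm 2 (SHADOW).** Start with $a=0$, an empty transcript and an arbitrary $X_0$.
>
> At the start of each epoch, set $V=0$, clear the warning, and empty two records, `routine` and `all`. Place two pointers at the start of the tour. Create $L+1$ fresh copies of $\mathsf B$: scouts $0,\dots,L-1$ and a *caretaker*. Each copy sees only the rounds it plays.
>
> In round $t$, let $u=t-a$ and draw $U_t$ uniformly from $[0,1]$. Use $U_t$ to give the round a *role*: spare if $U_t\le\eta$, routine with probability $\beta(u)$, scout $k$ with probability $\lambda_k(u)$, and main otherwise. Apply the first of the following rules that fits.
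>
> 1. **Routine round.** Play the entry under the first pointer and advance it. Append the probe to both records.
> 2. **The warning is on.** Let the caretaker play.
> 3. **Main round.** Let $\mathsf A$ play, and append $(X_t,y_t)$ to the transcript.
> 4. **Round of scout $k$.** Let scout $k$ play. If it has now played $2^k$ rounds, with average reward $\bar y$, set $V\leftarrow\max\{V,\bar y-\omega2^{-k/2}\}$ and replace it by a fresh copy.
> 5. **Spare round.** If a probe is due, play the entry under the second pointer, advance it, and append this extra probe to `all`. Otherwise repeat $X_{t-1}$.
>
> If TEST(`all`) is True, switch the warning on. If TEST(`routine`) is True, raise an alarm: delete from the transcript the pairs from rounds later than $t-u/L$, append a marker, set $a\leftarrow t$, and start a new epoch.

## 3 Theoretical analysis of SHADOW

**Assumption 3.1.** The functions $f_i$ take values in $[0,1]$, and $\mathbb E e^{s\varepsilon_t}\le e^{s^2/2}$ for all real $s$.

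**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\mathsf A$ be any informed strategy. Put $b(n)=\sum_{u\le n}\beta(u)$ and $C_0=21000$. Suppose that*
$$
\Delta_i^2\,\beta(T_i)\min\{T_i,T_{i+1}\}\ge C_0L^5\qquad\text{for all } i<K. \tag{3.1}
$$
*Then, for every period $i$, Algorithm 2 satisfies*
$$
\mathbb E R^{(i)}\le(1+3\eta)\,r_i+3L\,b(T_i)+3+CL^7\Big(\frac1{\eta\,\Delta_{i-1}^2}+\frac{\kappa^{1/p}}{\beta(T_{i-1})\,\Delta_{i-1}^{2\gamma}}\Big), \tag{3.2}
$$
*where $C$ is an absolute constant and the last term is absent for $i=1$.*

The proof is in Appendix A. Taking $\kappa=p=1$, $\eta=1/L$ and $\beta(u)=u^{-1/2}/L$, and summing over $i$, gives a statement that needs no structure on the rewards.

**Corollary 3.1.** *Let Assumption 3.1 hold and let all jumps be at least $\Delta\in(0,1]$. If $\Delta^2\min_iT_i\ge C_0L^6\sqrt{\max_iT_i}$, then with the above parameters*
$$
\mathbb ER_T\le(1+3/L)\,R^{\mathsf A}+O\Big(L^8\Delta^{-2}\sum_i\sqrt{T_i}\Big),
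$$
*with an absolute implied constant.*

Now consider the *Matérn setting*. Here $\mathcal X=[0,1]^d$ with Lebesgue measure, the noise is $\mathcal N(0,\sigma^2)$, and $\|f_i\|_{\mathcal H}\le F$, where $\mathcal H$ is the RKHS of a Matérn kernel of smoothness $\alpha>1$. Constants may depend on $d$, $F$, $\sigma$ and the kernel. An affine change of the rewards gives Assumption 3.1, and it multiplies regrets and jumps by a constant. We take
$$
p=\frac{\alpha+d}{2\alpha+d},\qquad\text{so that}\qquad\gamma=\frac d{\alpha+d}.
$$

Li and Scarlett [17, Theorem 1 and Section 3.1] give, for each horizon $t$, a strategy whose regret on any such function is at most $t^p\,\mathrm{polylog}(t/\delta)$ with probability $1-\delta$. Taking $\delta=1/t$ and doubling the horizon yields Assumption 2.1 with $\kappa=\tilde O(1)$.

Let $\mathcal E(T,K,m,\Delta)$ be the set of Matérn environments with horizon $T$, at most $K$ periods, all lengths at least $m$ and all jumps at least $\Delta$. Put
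$$
S=K^{1-p}T^p,\qquad \Phi=\sqrt{KT}\,\Delta^{-\frac d{\alpha+d}}+\frac T{m\Delta^2}.
$$
Up to logarithms, $S$ is the minimax regret of informed strategies over environments with $K$ periods. Restarting $\mathsf B$ attains it, and [6] gives the lower bound.

**Theorem 3.2.** *In the Matérn setting there are positive constants $c,n_0,\Delta_0$ with the following property. Let $K\ge5$, $Km\le T$, $T/K\ge n_0$ and $0<\Delta\le\Delta_0$, and write $\mathcal E=\mathcal E(T,K,m,\Delta)$.*

*(a) There is a choice of $\beta$ and $\eta$ such that, for every informed strategy $\mathsf A$ and every environment in $\mathcal E$, Algorithm 2 satisfies*
$$
\mathbb ER_T\le R^{\mathsf A}+\tilde O(\Phi)\,\big(1+R^{\mathsf A}/S\big).
$$

*(b) There are a restarting informed strategy $\mathsf A$ and a finite set $\mathcal E_0\subset\mathcal E$ on which $R^{\mathsf A}\le S$, such that every uninformed strategy satisfies*
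$$
\mathbb ER_T\ge2R^{\mathsf A}+c\min\{\Phi,S\}
$$
*on some environment in $\mathcal E_0$.*

Thus, on any instance where $\mathsf A$ performs at least at the minimax rate, the excess regret is $\tilde O(\Phi)$. For $\Phi\le S$ this cannot be improved, even by a strategy that knows $\mathcal E_0$ and may double the regret of $\mathsf A$.

The exponent of $\Delta$ has a simple informal explanation. A change may combine a perturbation of norm $\Delta$ in a region of low rewards with a new peak of height $h$. Noticing the perturbation costs regret $\Delta^{-2}$, and finding the peak costs $h^{-(\alpha+d)/\alpha}$. These costs agree at $h=\Delta^{2\alpha/(\alpha+d)}$. Checking every $D$ rounds then costs $T/(D\Delta^2)+KhD$, whose minimum is the first term of $\Phi$. The second term is the cost of checking once every $m$ rounds. If we check less often, two large jumps in quick succession can hide a small one.

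To locate the threshold, put
$$
H=m\Delta^2\,(K/T)^{\frac\alpha{2\alpha+d}} .
$$
We have $\Phi/S=\big((T/K)^p\Delta^2\big)^{-\gamma/2}+H^{-1}$. Since $m\le T/K$, this gives
$$
H^{-1}\le\Phi/S\le H^{-1}+H^{-\gamma/2}.
$$
If $H$ exceeds a suitable power of $\log T$, every informed strategy can be matched up to $o(S+R^{\mathsf A})$. If $H$ stays bounded, some informed strategy cannot be matched up to $o(S)$. That strategy can even be taken minimax optimal up to logarithms (Remark D.1).

The tuning in Theorem 3.2(a) uses $K$, $m$ and $\Delta$. None of them is needed to make detection free.

**Corollary 3.2.** *In the Matérn setting take $\eta=1/L$ and $\beta(u)=u^{p-1}/L^2$. There is a constant $q$ such that, if*
$$
\Delta_i^2\min\{T_i,T_{i+1}\}\ge L^q\,T_i^{\frac\alpha{2\alpha+d}}\qquad\text{for all } i<K, \tag{3.3}
$$
*then $\mathbb ER_T\le(1+3/L)R^{\mathsf A}+O\big(1+L^{-1}\sum_iT_i^p\big)$ for every informed $\mathsf A$.*

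We now compare these results with earlier ones. In [2] the GP-UCB bound is multiplied by $\Delta^{-2-2/(2\alpha+d)}$, and the spacing must exceed that factor times $\sqrt{\max_iT_i}$. In Corollary 3.1 the jump size affects only an additive term of order $\sum_i\sqrt{T_i}$. Condition (3.3) improves both exponents of the spacing requirement, at the expense of higher powers of $\log T$.

The closest methods combine forced exploration with restarts. For finitely many arms, their analyses already split the regret into that of the restarted algorithm and a detection cost [4, 7, 13]. DAL [11] extends this approach to kernels by exploring a cover of the domain, and obtains $\sqrt K$ times the stationary rate under a separation condition. Theorem 3.1 needs no cover and also applies to strategies that do not restart. Its dependence on $\Delta$ comes from tying the probing rate to the regret, and Theorem 3.2(b) shows that this dependence is optimal. Rolling a learner back after a detected change has been used as a heuristic in lifelong reinforcement learning [8].

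MASTER [21] obtains $\tilde O(K^{1-p}T^p)$ from an optimistic base algorithm, with no condition on jumps or spacing. It preserves a known regret bound up to polylogarithmic factors. SHADOW preserves the actual regret on the instance, including its leading constant. Theorem 3.2(b) shows that this stronger guarantee requires a separation condition.

## 4 Future work

We have determined the price of unknown change-points up to logarithmic factors. Several questions remain open.

- The constants and logarithmic powers in Theorem 3.1 are large, and we make no claim about practical performance. The lower bound has no logarithms, and we do not know which are necessary.
- The environment is fixed in advance. Reward functions chosen after the sentinels have been seen would need a different detector.
- Theorem 3.2(b) compares strategies instance by instance. Below the threshold, we do not know whether the informed and uninformed minimax regrets over the whole Matérn ball have different leading constants.

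## A Proof of Theorem 3.1

For $i<K$ put
$$
\beta_i=\beta(T_i),\qquad W_i=\lceil2000L^4/\Delta_i^2\rceil,\qquad D_i=\lceil4W_i/\beta_i\rceil,\qquad N_i=\kappa^{1/p}W_i^\gamma .
$$
Condition (3.1) implies
$$
\beta_i\min\{T_i,T_{i+1}\}\ge10LW_i,\qquad D_i\le\frac{5W_i}{\beta_i}\le\frac{\min\{T_i,T_{i+1}\}}{2L}. \tag{A.1}
$$

Take two independent i.i.d. noise sequences. Let $\varepsilon_t$ come from the first in routine rounds and from the second in all other rounds. The strategies draw their actions with independent seeds, one per round. This construction does not change the law of the process.

Let $\mathcal G$ be generated by the sentinels, all the $U_t$ and the first noise sequence. Routine probes are made regardless of warnings, and only they cause alarms. By induction on $t$, **all roles and alarm times are $\mathcal G$-measurable.**

A *stream* is one of the following sets of rounds: all rounds, the routine probes of one sentinel, all probes of one sentinel, or the rounds played by the scouts of one index. Let $G$ be the event that the following three statements hold.

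- **(G1)** For each $i<K$ there are a level $l$ and a sentinel $z$ of that level with $(f_{i+1}(z)-f_i(z))^2\ge2^l\Delta_i^2/(6L^2)$.
- **(G2)** For every $k$, the sum of the noise over any $k$ consecutive members of a stream is at most $\omega\sqrt k$ in absolute value.
- **(G3)** For any $a$ and any interval $I\subset(a,T]$, give each $t\in I$ the role that $U_t$ assigns at age $t-a$. Every non-main role whose expected count in $I$ is at least $64L$ has at least half its expected count. If $|I|\ge8L^2$, at most $6|I|/L$ rounds of $I$ are non-main.

Lemma C.1 shows that $\mathbb P(G)\ge1-1/T$. Let $a_0=0$ and let $a_1<a_2<\cdots$ be the alarm times. We call $(a_{i-1},\tau_i]$ the *clean part* of epoch $i$ and $(\tau_i,a_i]$ its *blind part*.

**Lemma A.1.** *On $G$ there are exactly $K-1$ alarms, and no warning is raised in a clean part. For each $i<K$ the following hold.*

1. *$\tau_i<a_i\le\tau_i+D_i$.*
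2. *The blind part contains at most $W_i$ routine probes and at most $W_i$ extra probes. Every age $u$ in it satisfies $\beta(u)\ge\beta_i/2$ and $u\beta(u)\ge W_i$.*
3. *The main rounds of epoch $i$ that survive the deletion lie in the clean part. Their number $T_i'$ belongs to $[(1-8/L)T_i,T_i]$.*

*Proof.* We use induction on $i$. By the induction hypothesis and (A.1), the interval $(a_{i-1},\tau_i]$ lies in period $i$, and its length $u_i$ belongs to $[(1-\frac1{2L})T_i,T_i]$. By Lemma C.2 no alarm or warning occurs in it. This completes the case $i=K$.

Let $i<K$. The expected count of routine rounds in $(a_{i-1},\tau_i]$ is at least $u_i\beta_i\ge5LW_i$. By (G3), at least $W_i$ routine probes of the epoch precede the change.

The ages in $(\tau_i,\tau_i+D_i]$ lie between $u_i$ and $2T_i$. They therefore satisfy
$$
\beta(u)\ge\beta(2T_i)\ge\beta_i/2,\qquad u\beta(u)\ge u_i\beta(u_i)\ge W_i .
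$$
By (G3), this interval contains at least $W_i$ routine probes unless an alarm comes first. By Lemma C.2, the alarm is raised no later than the $W_i$-th of them. By the same lemma, the warning is on after the $W_i$-th extra probe following $\tau_i$, and then no more extra probes are made. This proves statements 1 and 2.

We have $a_i-\tau_i\le T_i/(2L)\le(a_i-a_{i-1})/L$, so the whole blind part is deleted. The surviving rounds form an initial interval of the epoch, of length
$$
\lfloor(1-1/L)(a_i-a_{i-1})\rfloor\ge\Big(1-\frac3{2L}\Big)T_i-1\ge(1-2/L)T_i\ge8L^2 .
$$
By (G3), a fraction at least $1-6/L$ of them are main. This proves statement 3. ∎

*Proof of Theorem 3.1.* On $G$, period $i$ consists of the blind part of epoch $i-1$, if $i>1$, and the clean part of epoch $i$. Lemma B.1 bounds the regret in the blind part. We bound the regret in the clean part role by role.

Let $G_0$ be the event that there are $K-1$ alarms and that statements 1 and 3 of Lemma A.1 hold for all $i<K$. It depends only on roles and alarm times. Hence $G_0\in\mathcal G$, and $G\subset G_0$.

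*Main rounds.* Define an auxiliary run in which $\mathsf A$ acts in every main round, ignoring warnings. It uses the same seeds, noise, deletions and markers as the real run.

Condition on $\mathcal G$ and assume $G_0$. The main rounds and the deletions are then fixed, while the seeds and noise of main rounds remain independent with their original laws. No surviving pair depends on a deleted one. So the surviving pairs of epochs $1,\dots,i-1$, followed by the pairs of the clean part of epoch $i$, have the law of a run of $\mathsf A$ on its own. In that run the first periods have lengths $T_1',\dots,T_{i-1}'$, and at most $T_i$ rounds of period $i$ follow. The conditional expected regret of these last rounds is at most $r_i$.

On $G$, warnings affect only blind parts, and these are deleted. The real and auxiliary runs therefore agree on all clean parts. So main rounds contribute at most $r_i$ to $\mathbb E[R^{(i)}\mathbf 1_G]$.

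*Routine probes.* Since $a_{i-1}$ is a stopping time, the variables $U_t$ after it are i.i.d. uniform. Routine probes therefore contribute at most $b(T_i)$.

*Scouts.* Let $n_k$ be the number of rounds of the clean part with role scout $k$. As for routine probes, $\mathbb E[n_k\mathbf 1_{G_0}]\le b(T_i)/h_k$. Moreover, $n_k>0$ is possible only if $\rho_k\le T_i\beta(T_i)\le b(T_i)$.

Again ignore warnings and condition on $\mathcal G$. These rounds form $\lceil n_k2^{-k}\rceil$ fresh runs of $\mathsf B$, each of length at most $2^k$. Their conditional expected regret is at most $h_kn_k+\rho_k\mathbf 1\{n_k>0\}$. Summing over $k$, scouts contribute at most $2L\,b(T_i)$.

*Extra probes.* By (G2), $V_v\le f_i^*$ throughout the clean part. Applying (G2) again gives $\hat R(s,t)\le\sum_{s<v<t}\delta_v$ there.

Let $t$ be the last extra probe of the clean part, and let $s$ satisfy (2.1). The number of extra probes in $(s,t]$ is at most $\eta\sum_{s<v\le t}\delta_v$. Repeat the argument with the last extra probe in $(a_{i-1},s]$, and so on. The resulting intervals are disjoint, so there are at most $\eta R^{(i)}$ extra probes in the clean part.

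*Repetitions.* If round $t>1$ of the clean part is a repetition, then round $t-1$ lies in period $i$ and $\delta_t=\delta_{t-1}$. The event $\{U_t\le\eta\}$ is independent of $\delta_{t-1}$. So repetitions contribute at most $\eta\,\mathbb ER^{(i)}+1$.

The complement of $G$ contributes at most $1$. Adding the bound of Lemma B.1, we obtain
$$
(1-2\eta)\,\mathbb ER^{(i)}\le r_i+(2L+1)b(T_i)+2+CL^3\Big(\frac{W_{i-1}}\eta+\frac{N_{i-1}}{\beta_{i-1}}\Big),
$$
with the last term absent for $i=1$. Now use $(1-2\eta)^{-1}\le1+3\eta$, $\gamma\le1$ and $W_{i-1}\le2001L^4\Delta_{i-1}^{-2}$. This gives (3.2). ∎

In the next two proofs the rewards are rescaled to satisfy Assumption 3.1.

*Proof of Theorem 3.2(a).* Take $\beta\equiv C_0L^5\Phi/T$ and $\eta=\min\{1/L,\Phi/S\}$. If this $\beta$ exceeds $1/L$, then $T=\tilde O(\Phi)$ and any admissible tuning satisfies the claim. Otherwise (3.1) holds, because $\Phi\ge T/(m\Delta^2)$.

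Sum (3.2) over the periods. We have $\sum_ib(T_i)=\tilde O(\Phi)$ and $\eta R^{\mathsf A}\le\Phi R^{\mathsf A}/S$. Also,
$$
K\le K\Delta^{-2}\le\Phi,\qquad K\Delta^{-2\gamma}/\beta\le KT\Delta^{-2\gamma}/\Phi\le\Phi .
$$
Since $2\gamma p+4(1-p)=2$,
$$
KS\Delta^{-2}=\big(KT\Delta^{-2\gamma}\big)^p\big(K^2\Delta^{-4}\big)^{1-p}\le\Phi^2 .
$$
Hence the remaining term satisfies $K/(\eta\Delta^2)\le(L+1)\Phi$. ∎

*Proof of Corollary 3.2.* For large $q$, condition (3.3) implies (3.1). It also implies $\Delta_i^{-2}=O(L^{-q}T_i^p)$. Since $p\gamma+1-p=p$, it follows that $\Delta_i^{-2\gamma}/\beta(T_i)=O(L^{2-q\gamma}T_i^p)$. Finally, $b(T_i)\le2T_i^p/L^2$. Sum (3.2) over $i$, and take $q$ large enough to absorb $\kappa^{1/p}$ and the powers of $L$. ∎

## B Analysis of the probing rule

**Lemma B.1.** *For $i<K$ and an absolute constant $C$,*
$$
\mathbb E\Big[\mathbf 1_G\sum_{\tau_i<t\le a_i}\delta_t\Big]\le CL^3\Big(\frac{W_i}\eta+\frac{N_i}{\beta_i}\Big).
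$$

*Proof.* We drop the index $i$ from $\tau_i,W_i,D_i,N_i,\beta_i$ and write $f^*=f^*_{i+1}$. All pathwise statements are made on $G$.

If $\kappa>W$, then $N\ge W^2$, and the bound $D\le5W/\beta$ on the length of the blind part suffices. So assume $\kappa\le W$, and let $k_*$ be the largest $k\le L-1$ with $\rho_k\le W$. For $k\le k_*$,
$$
\rho_kh_k=\kappa^{1/p}\rho_k^\gamma\le N. \tag{B.1}
$$
If $k_*<L-1$, then $\rho_{k_*}>W/2$ and so $D\le10\rho_{k_*}/\beta$. If $k_*=L-1$, then $D\le T\le2^{k_*}$. In both cases
$$
Dh_{k_*}\le10N/\beta+W. \tag{B.2}
$$

Let $w$ be the round of the blind part in which the warning is raised, or $w=a_i$ if there is none.

*Step 1: after the warning.* In $(w,a_i]$ there are at most $W$ routine probes. The other rounds, at most $D$ in number, are played on $f_{i+1}$ by a fresh copy of $\mathsf B$. Their expected regret is at most
$$
\kappa D^p\le\rho_{k_*}+Dh_{k_*}\le2W+10N/\beta .
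$$

*Step 2: before the warning.* Put $\Sigma=\sum_{\tau<v\le w}(f^*-V_v)_+$. Let $t_0$ be the last spare round in $(\tau,w]$ in which no probe was due, or $t_0=\tau$ if there is none.

Every spare round in $(t_0,w]$ is an extra probe, so there are at most $W$ such rounds. By (G3), $w-t_0\le2W/\eta$.

If $t_0>\tau$, then (2.1) fails in round $t_0$ for $s=\tau$. Hence $\hat R(\tau,t_0)<(W+1)/\eta$. Write $\delta_v=(f^*-V_v)+(V_v-y_v)+\varepsilon_v$ for $\tau<v<t_0$, apply (G2), and bound the regret of each remaining round by $1$. We get
$$
\sum_{\tau<v\le w}\delta_v\le\Sigma+5W/\eta+2\omega\sqrt D .
$$
Here $\sqrt D\le\sqrt{5W/\beta}\le2(W+1/\beta)$ and $N\ge1$. It remains to bound $\Sigma$.

*Step 3: the scouts catch up.* Fix $k\le k_*$, and consider the first copy of scout $k$ whose first round comes after $\tau$. Let $Y_k$ be $2^{-k}$ times its regret during period $i+1$, plus $2\omega2^{-k/2}$. If there is no such copy, take its regret to be zero. The copy is fresh and $2^{-k/2}\le h_k$, so
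$$
\mathbb EY_k\le(1+2\omega)h_k\le9\sqrt L\,h_k .
$$

By statement 2 of Lemma A.1, $\lambda_k(u)\ge\min\{\beta/(2h_k),L^{-2}\}$ in the blind part. Put
$$
\ell_k=\big\lceil64L\max\{2\rho_k/\beta,\;L^22^k\}\big\rceil .
$$
Suppose that $\tau+\ell_k<v\le w$. By (G3), the interval $(\tau,\tau+\ell_k]$ contains at least $2^{k+1}$ rounds of scout $k$. The copy under consideration has therefore finished before round $v$, and (G2) gives $f^*-V_v\le Y_k$.

Since $\ell_k$ increases with $k$, and $f^*-V_v\le1$ always,
$$
\Sigma\le\ell_0+\sum_{k<k_*}\ell_{k+1}Y_k+DY_{k_*}.
$$
By (B.1), $\ell_{k+1}h_k\le C(LN/\beta+L^3\rho_k)$. Also $\ell_0\le C(LN/\beta+L^3)$, because $\rho_0\le\rho_0h_0\le N$. The $\rho_k$ grow by a factor at least $\sqrt2$, so $\sum_{k<k_*}\rho_k\le3W$. Together with (B.2), this gives
$$
\mathbb E[\Sigma\mathbf 1_G]\le C\big(L^{5/2}N/\beta+L^{7/2}W\big).
$$
Since $1/\eta\ge L$, the three steps prove the lemma. ∎

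## C Formal treatment of Algorithm 1

**Lemma C.1.** *Under the assumptions of Theorem 3.1, $\mathbb P(G)\ge1-1/T$.*

*Proof.* For (G1), fix $i$ and put $g=|f_{i+1}-f_i|\le1$ and $s_l=2^l\Delta_i^2/(6L^2)$. Suppose that $\mu(g^2\ge s_l)<3L2^{-l}$ for all $l\le L-1$. Then
$$
\Delta_i^2=\int_0^1\mu(g^2\ge s)\,ds\le s_0+\sum_{l=0}^{L-2}s_l\,\mu(g^2\ge s_l)+\mu(g^2\ge s_{L-1})\le\frac{\Delta_i^2}2+\frac{3L}T .
$$
This contradicts (3.1). So $\mu(g^2\ge s_l)\ge3L2^{-l}$ for some $l$. The $2^l$ sentinels of that level all miss this set with probability at most $e^{-3L}$.

For (G2), a block of consecutive members of a stream is specified by the type of the stream, its first round and its length $k$. This gives at most $4T^2$ choices. For each choice, the indicator $\chi_t$ that round $t$ belongs to the block is determined before $\varepsilon_t$ is drawn, and $\sum_t\chi_t\le k$. Hence $\mathbb E\exp(s\sum_t\chi_t\varepsilon_t)\le e^{s^2k/2}$ for all $s$. The bound in (G2) therefore fails for this block with probability at most $2e^{-\omega^2/2}=2e^{-8L}$.

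For (G3), fix $a$ and $I$. The roles are independent, and a round is non-main with probability at most $3/L$. By the multiplicative Chernoff bounds, each of the $L+3$ assertions fails with probability at most $e^{-8L}$.

The total failure probability is at most $Te^{-3L}+8T^2e^{-8L}+(L+3)T^3e^{-8L}\le1/T$. ∎

**Lemma C.2.** *On $G$ the following holds for both records. If the record lies in one period, TEST returns False. If it lies in periods $i$ and $i+1$, and in each of them it contains probes of $W_i$ consecutive entries of the tour, TEST returns True.*

*Proof.* By (G2), each of the two averages in Algorithm 1 is within $\omega/\sqrt k$ of the average of the corresponding mean rewards. This proves the first claim.

For the second, let $z$ be the sentinel from (G1), and let $l$ be its level. Put $g=|f_{i+1}(z)-f_i(z)|$ and $k=\lfloor16\omega^2/g^2\rfloor+1$. Then $k\le272L/g^2$, so
$$
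kL2^l\le1632L^4/\Delta_i^2\le W_i .
$$
Thus $z$ has at least $k$ rewards on each side of the change. Its two averages differ by at least $g-2\omega/\sqrt k$, which exceeds $2\omega/\sqrt k$. ∎

## D Proof of the lower bound

We prove Theorem 3.2(b). The argument uses the bumps of [19] and the hidden-window method of [10]. The additional element is a short-lived perturbation that makes every jump large but is expensive to observe.

By scaling, assume $\sigma=1$. In this appendix $C$ depends only on $d$, $F$ and the kernel.

**Parameters.** Let $J=\lfloor K/5\rfloor\ge K/9$ and $n=\lfloor T/J\rfloor$. Then $n\ge5m$ and $n\ge T/K\ge n_0$. Take $\Delta_0\le1$ and put
$$
\varphi=\min\Big\{n^p,\ \sqrt n\,\Delta^{-\gamma}+\frac n{m\Delta^2}\Big\}\ge\sqrt n .
$$
Note that $J\varphi\ge\min\{\Phi,S\}/9$. For constants $c_0,c_2\in(0,1]$ chosen below, define
$$
M=\max\{4,\lfloor c_2\varphi^2/n\rfloor\},\qquad h=c_0M^{-\alpha/d},\qquad P=\sqrt{nM},
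$$
$$
\Lambda=nh^2/M,\qquad D=\lceil P/h\rceil .
$$
Then $\sqrt{c_2/2}\,\varphi\le P\le2\varphi$.

We have $\Lambda=c_0^2nM^{-(2\alpha+d)/d}$ and $M\le\max\{4,c_2n^{d/(2\alpha+d)}\}$. So $\Lambda$ exceeds any prescribed constant once $c_2$ is small and $n_0$ is large. We require $\Lambda\ge100$ and $n_0\ge30$. In particular,
$$
D\le2P/h=2n/\sqrt\Lambda\le n/5 .
$$

We claim that
$$
hD/M+\min\{m,D\}\,\Delta^2\le Cn/P, \tag{D.1}
$$
with $C$ independent of $c_2$. The first term is at most $2P/M=2n/P$. For the second, the inequality $P\le2\varphi$ leaves two cases.

- If $P\le4n/(m\Delta^2)$, then $m\Delta^2\le4n/P$.
- If $P\le4\sqrt n\,\Delta^{-\gamma}$, then $M\le16\Delta^{-2\gamma}$. Hence $\Delta^2\le(16/M)^{1/\gamma}=Ch/M$, and $D\Delta^2\le Cn/P$.

**Reward functions.** In one half of $[0,1]^d$ place disjoint cubes $Q_0,\dots,Q_M$ with a common side $w\asymp M^{-1/d}$ and centers $x_0,\dots,x_M$. Let $\phi$ be a smooth function supported in $(-\frac12,\frac12)^d$ with $0\le\phi\le1=\phi(0)$, and put $\phi_j=\phi((\cdot-x_j)/w)$. Fix a smooth nonzero $\psi$ supported in the other half, with $0\le\psi\le1$. For $j=1,\dots,M$ define
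$$
g_0=h\phi_0-c_1\psi,\qquad g_j=g_0+2h\phi_j,\qquad g_j'=g_j-\Delta\psi/\|\psi\|_{\mathcal L_2}.
$$

The Matérn RKHS on $\mathbb R^d$ is the Sobolev space of order $\alpha+d/2$, with an equivalent norm. By scaling, $\|\phi_j\|_{\mathcal H}\le Cw^{-\alpha}$. So all these functions have norm at most $F$ when $c_0$, $c_1$ and $\Delta_0$ are small. We fix these three constants now.

**Environments.** The first $T-Jn$ rounds have reward function $g_0$. The remaining rounds form $J$ blocks of length $n$. Each block follows one of these scenarios.

- The *null scenario* uses $g_0$ throughout.
- *Scenario* $(j,\tau)$, with $1\le j\le M$ and an integer $\tau\in[n/5,2n/5]$, uses $g_0$ for the first $\tau$ rounds. It uses $g_j'$ for the next $m$ rounds and for the last $m$ rounds, and $g_j$ in between.

Let $\mathcal E_0$ be the set of these environments. Every period has length at least $m$, there are at most $4J\le K$ periods, and every jump has norm at least $\Delta$. Hence $\mathcal E_0\subset\mathcal E$.

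**Lemma D.1.** *There is $c_3\in(0,1/2]$, independent of $c_2$, such that every randomized uninformed strategy has expected regret at least $c_3P$ in a single block under some scenario.*

*Proof.* Let $R_0$ be the expected regret under the null scenario, and suppose that $R_0<c_3P$. The regret of a point $x$ under $g_0$ is $\ell(x)=h-g_0(x)$. It equals $h$ on $Q_j$ for $j\ge1$, and it is at least $c_1\psi(x)$ everywhere. Therefore
$$
(g_j-g_0)^2\le4h\,\ell\,\mathbf 1_{Q_j},\qquad(g_j'-g_0)^2\le4h\,\ell\,\mathbf 1_{Q_j}+C\Delta^2\ell .
$$

Let $\mathrm{KL}_{j,\tau}$ be the Kullback–Leibler divergence of the null law of the first $\tau+D$ rounds from their law under scenario $(j,\tau)$. Since $\tau+D\le n-m$, the chain rule gives
$$
\mathrm{KL}_{j,\tau}\le2h\sum_{t=\tau+1}^{\tau+D}\mathbb E_0\big[\ell(X_t)\mathbf 1_{Q_j}(X_t)\big]+C\Delta^2\sum_{t=\tau+1}^{\tau+\min\{m,D\}}\mathbb E_0\,\ell(X_t).
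$$
Average over the $M$ values of $j$ and over the values of $\tau$, of which there are at least $n/6$. By (D.1), the average divergence is at most
$$
C\,\frac{R_0}n\Big(\frac{hD}M+\min\{m,D\}\Delta^2\Big)\le Cc_3 .
$$
Choose $c_3$ so that this is at most $1/8$.

Let $\pi_{j,\tau}$ be the fraction of the rounds in $(\tau,\tau+D]$ in which $X_t\in Q_j$. The average of $\mathbb E_0\pi_{j,\tau}$ is at most $1/M\le1/4$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{j,\tau}\pi_{j,\tau}$ is at most $1/2$.

Under scenario $(j,\tau)$, each of these rounds played outside $Q_j$ has regret at least $h$. So some scenario has expected regret at least $hD/2\ge P/2$. ∎

**Lemma D.2.** *There is a restarting informed strategy whose expected regret is at most $CP\Lambda^{-1/2}\log\Lambda$ on each period of each environment in $\mathcal E_0$.*

*Proof.* Put $z=(\log\Lambda)/(2h)$. In each period, visit $x_1,\dots,x_M$ in turn. Stay at a point until the sum $\zeta$ of the values $y_t-h$ collected there is at most $-z$. After leaving $x_M$, play $x_0$. Every point played has regret at most $2h$.

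At a point with mean reward $0$, the increments of $\zeta$ are $\mathcal N(-h,1)$. For $t\ge2z/h$, the stay exceeds $t$ rounds with probability at most $e^{-th^2/8}$. The expected stay is thus at most $Ch^{-2}\log\Lambda$. All such points together cost at most $C(M/h)\log\Lambda$. Under $g_0$ there is no other cost, since $x_0$ is optimal.

Under $g_j$ or $g_j'$ the point $x_j$ is optimal, and the increments there are $\mathcal N(h,1)$. Then $e^{-2h\zeta}$ is a martingale. By Ville's inequality, the strategy leaves $x_j$ with probability at most $e^{-2hz}=1/\Lambda$. Such a period has at most $n$ rounds, so this mistake costs at most $2hn/\Lambda=2M/h$ in expectation.

Finally, $M/h=P\Lambda^{-1/2}$. ∎

*Proof of Theorem 3.2(b).* Let $\mathsf A$ be the strategy of Lemma D.2. Choose $c_2$ and $n_0$ so that $\Lambda$ is large enough to give $R^{\mathsf A}\le c_3JP/4$ on $\mathcal E_0$. Since $JP\le2Jn^p\le2S$, this also gives $R^{\mathsf A}\le S$.

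Given an uninformed strategy, choose the scenarios block by block. Once the earlier scenarios are fixed, the law of the history does not depend on the next scenario. The history therefore acts only as randomization in the next block, and Lemma D.1 supplies a scenario with expected regret at least $c_3P$ there. The resulting environment is deterministic and satisfies
$$
\mathbb ER_T-2R^{\mathsf A}\ge c_3JP/2\ge c\min\{\Phi,S\}.\qquad∎
$$

**Remark D.1.** The strategy of Lemma D.2 is tailored to $\mathcal E_0$. Below the threshold it can be replaced by one with regret $\tilde O(S)$ on all of $\mathcal E$. Let $H=O(1)$, so that $h=O(n^{p-1})$, and let $T\to\infty$ with $n\ge(\kappa L)^{1/p}$.

Begin each period with $n'=\lceil n/(\kappa L)^{1/p}\rceil$ rounds of $\mathsf B$, and let $V$ be their average reward minus $\omega/\sqrt{n'}$. Then run the search of Lemma D.2. Switch to a fresh copy of $\mathsf B$ if, after $t$ rounds of the search, the sum of $V-y$ over these rounds exceeds $2ht+\omega\sqrt t$.

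On $\mathcal E_0$ no switch occurs unless (G2) fails for the stream of all rounds. So the regret there grows by at most $K\kappa n'^p+O(1)=o(S)$, and the excess regret of any uninformed strategy remains $\Omega(S)$. On any environment in $\mathcal E$, period $i$ costs
$$
O\big(\kappa n'^p+\omega\kappa n'^{\,p-1}T_i+hT_i+\omega\sqrt{T_i}+\kappa T_i^p\big)
$$
in expectation. These terms sum to $\tilde O(S)$.

## References

1. P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
2. V. Avanesov. How to gamble with non-stationary $\mathcal X$-armed bandits and have no regrets. arXiv:1908.07636.
3. P. Berman, S. Raskhodnikova, G. Yaroslavtsev. $L_p$-testing. STOC, 2014.
4. L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. JMLR, 2022.
5. S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. $\mathcal X$-armed bandits. JMLR, 2011.
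6. X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. AISTATS, 2025.
7. Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. AISTATS, 2019.
8. J. Dick et al. Statistical context detection for deep lifelong reinforcement learning. arXiv:2405.19047.
9. T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
10. A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
11. A. Gerogiannis, Y.-H. Huang, S. Bose, V. V. Veeravalli. DAL: A practical prior-free black-box framework for piecewise stationary bandits. ICML, 2026.
12. K. Hong, Y. Li, A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS, 2023.
13. Y.-H. Huang, A. Gerogiannis, S. Bose, V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291.
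14. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
15. M. Jedor, J. Louëdec, V. Perchet. Lifelong learning in multi-armed bandits. arXiv:2012.14264.
16. L. A. Levin. One-way functions and pseudorandom generators. Combinatorica, 1987.
17. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
18. N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. NeurIPS, 2025.
19. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
20. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
21. C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
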